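\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\RR}{\mathcal R}
\newcommand{\PP}{\mathcal P}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Toeplitz--Hausdorff and Polyak convexity on normed spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the complex normed spaces whose unit ball has a convex image under every pair of Hermitian forms. They are characterized by a parallelogram inequality with a variable phase. Equivalently, on finite dimensional subspaces the squared norm is a limit of piecewise Hermitian functions whose pieces are arranged in a tree. Every such space is $\sqrt2$-isomorphic to an inner product space, and this constant is optimal. We also show that these are exactly the spaces in which the S-lemma holds for the constraint $\|x\|\le1$.
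\end{abstract}

\maketitle

\section{Introduction}

Polyak \cite{Pol} showed that three quadratic forms on $\R^n$, $n\ge3$, have a convex joint image when some linear combination of them is positive definite. Contino, Fongi and Muro \cite{CFM} carried this result and its non-homogeneous version to infinite dimensions; see also \cite{Ng}. Their tool \cite[Corollary 2.2]{CFM} is a version of Brickman's theorem \cite{Br} in which the unit sphere comes from a second inner product, unrelated to the one used to write the forms. Once the norm has been separated from the forms, one may ask whether it needs to come from an inner product at all. For which normed spaces is
\begin{equation}\label{image}
\{(q_1(x),q_2(x)):\ \|x\|\le1\}
\end{equation}
convex for all forms $q_1,q_2$?

Over the reals a short argument leaves only inner product spaces (Remark \ref{real}). Over the complex numbers, with Hermitian forms as in the Toeplitz--Hausdorff theorem, there are other examples, and two mechanisms producing them are known. First, the theorem of Au-Yeung and Poon \cite{AP} and the complex S-procedure \cite{FY,BE} allow one more form than their real counterparts. This covers norms built from two Hermitian forms. Second, quadratic constraints whose boundaries do not cross tend to preserve hidden convexity \cite{YAB,AKW}. These are sufficient conditions; the necessity theorem of \cite{AKW} concerns two real constraints. We know of no previous description of all the complex norms in question.

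In this work we give such a description. The sets \eqref{image} are all convex if and only if, on each finite dimensional subspace, $\|\cdot\|^2$ is a limit of functions
$$
p+\max(h_1,0)+\dots+\max(h_k,0),
$$
where $p,h_1,\dots,h_k$ are Hermitian forms and any two of the sets $\{h_j>0\}$ are disjoint or nested. The property can be tested on two-dimensional subspaces. Nevertheless, it forces the whole space to be $\sqrt2$-isomorphic to an inner product space. The main difficulty is that the two-dimensional condition has a further solution, $-|z_1^2+z_2^2+z_3^2|$. We prove by a rigidity argument that no piece of it can occur in a smooth norm. The last sections treat non-homogeneous functions and the S-lemma.

\section{Convexity for a general norm: the homogeneous case}

We begin with the notation. Throughout, $X$ is a complex normed space with closed unit ball $B_X$ and unit sphere $S_X$. Euclidean norms are written $|\cdot|$, and $t^+=\max(t,0)$. A \emph{Hermitian form} is a function $q(x)=q(x,x)$, where $q(\cdot,\cdot)$ is Hermitian, linear in the first variable, and not necessarily bounded. A real function $f$ is \emph{$2$-homogeneous} if it is continuous on finite dimensional subspaces and $f(\alpha x)=|\alpha|^2f(x)$ for $\alpha\in\C$.

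A \emph{balanced phase} is a random variable $\lambda$ taking finitely many values, each with positive probability, such that $|\lambda|=1$ and $\E\lambda=0$. A $2$-homogeneous function $f$ has \emph{property} (P) if for all $x,y$ there is a balanced phase $\lambda$, depending on $x,y$, such that
\begin{equation}\label{P}
\E f(x+\lambda y)\le f(x)+f(y).
\end{equation}
Hermitian forms give equality for every balanced phase, so adding one to $f$ does not affect (P). We call $f$ \emph{laminar} if $f=p+\sum_{j=1}^kh_j^+$, where $p,h_j$ are Hermitian forms and any two of the sets $\{h_j>0\}$ are disjoint or nested.

\begin{theorem}\label{main}
The following are equivalent.
\begin{enumerate}
\item[(a)] $Q(B_X)$ is convex for every pair $Q=(q_1,q_2)$ of Hermitian forms.
\item[(b)] $Q(B_X)$ has convex closure for every pair of bounded Hermitian forms of finite rank.
\item[(c)] $\|\cdot\|^2$ has property {\rm(P)}.
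\item[(d)] On each finite dimensional subspace, $\|\cdot\|^2$ is a limit of laminar functions, uniformly on the unit sphere.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{sqrt2}
If these conditions hold, there is an inner product on $X$ whose norm satisfies $|x|\le\|x\|\le\sqrt2\,|x|$ for all $x$. The constant $\sqrt2$ cannot be lowered.
\end{theorem}

The freedom to choose the phase matters: with $\lambda$ uniform on the circle, \eqref{P} for $\|\cdot\|^2$ characterizes inner product norms \cite[Theorem 4.2]{LZL}.

In this section we prove all of Theorem \ref{main} except (c)$\Rightarrow$(d). That implication and Theorem \ref{sqrt2} are proved in Section \ref{structure}.

\begin{lemma}\label{dual}
Given $f,x,y$, a balanced phase satisfying \eqref{P} exists if and only if
\begin{equation}\label{Pdual}
\min_{|\lambda|=1}\big(f(x+\lambda y)+\re(c\lambda)\big)\le f(x)+f(y)\quad\text{for every }c\in\C.
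\end{equation}
In particular, {\rm(P)} is preserved by locally uniform limits.
\end{lemma}

\begin{proof}
Taking expectations shows that \eqref{P} implies \eqref{Pdual}. If no such phase exists, the compact convex hull of $\{(\lambda,f(x+\lambda y)):|\lambda|=1\}$ misses $\{0\}\times(-\infty,f(x)+f(y)]$. Separate these sets strictly by a functional $\re(c\lambda)+\tau t$, larger on the first set. Then $\tau\ge0$, and $\tau\ne0$ because $\re(c\lambda)$ is not positive on the whole circle. Dividing by $\tau$ contradicts \eqref{Pdual}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, {\rm(d)$\Rightarrow$(c)}]
By Lemma \ref{dual} it suffices to check (P) for a laminar $f=p+\sum h_j^+$. Fix $x,y$. The real affine function $\ell_j(\zeta)=h_j(x)+h_j(y)+2\re h_j(x,\zeta y)$ equals $h_j(x+\zeta y)$ for $|\zeta|=1$. Choose signs $\varepsilon_j$ with $\varepsilon_j\ell_j(0)\ge0$, and let
$$
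D=\{\zeta:\ |\zeta|\le1,\ \varepsilon_j\ell_j(\zeta)\ge0\text{ for all }j\}.
$$
At an extreme point of $D$ in the open disc, two lines $\ell_i=0$ and $\ell_j=0$ would cross. All four sign patterns of $(\ell_i,\ell_j)$ would then occur on the circle, contradicting laminarity. So $0\in D$ is the mean of a balanced phase $\lambda$ with values in $D$. Each $\ell_j^+$ is affine on $D$, whence
$\E h_j^+(x+\lambda y)=\ell_j^+(0)\le h_j^+(x)+h_j^+(y)$.
\end{proof}

\begin{example}\label{examples}
Let $H_1,H_2$ be nonzero Hilbert spaces. For $2\le r\le\infty$ the squared norm of $H_1\oplus_rH_2$ is $(s+t)\psi(t/(s+t))$, where $s=|x_1|^2$, $t=|x_2|^2$ and $\psi$ is convex. Piecewise linear interpolation of $\psi$ gives (d), with nested sets. For $r<2$, (c) fails for unit vectors $x\in H_1$, $y\in H_2$.

The norm $\max(|x|,\sqrt2\sup_j|x_j|)$ on $\ell_2$ satisfies (d) with disjoint sets. Indeed, its square is $|x|^2+\sum_j(2|x_j|^2-|x|^2)^+$, and the sum is finite on each finite dimensional subspace.
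\end{example}

\begin{example}\label{exotic}
Let $s(z)=z^Tz$ on $\C^n$. Then $-|s|$ has (P). To see this, choose $|\mu|=1$ with $|s(x)+\mu^2s(y)|=|s(x)|+|s(y)|$, and take $\lambda=\pm\mu$ with equal probabilities.
\end{example}

\begin{proof}[Proof of Theorem \ref{main}, {\rm(b)$\Rightarrow$(c)}]
Suppose first that $\dim X<\infty$, so that the sets $Q(B_X)$ are compact and convex. We may assume that $x,y$ are independent and $\|x\|^2+\|y\|^2=1$. Write $z=\alpha x+\beta y+w$, with $w$ in a fixed complement of $\Span\{x,y\}$. For $c\in\C$ and $k\in\mathbb N$ put
$$
q_1(z)=|\alpha|^2-\re(c\bar\alpha\beta)-k|w|^2,\qquad q_2(z)=|\alpha|^2-|\beta|^2 .
$$
The point $(1,0)=Q(x)+Q(y)$ is a convex combination of $Q(x/\|x\|)$ and $Q(y/\|y\|)$. Hence it equals $Q(z_k)$ for some $z_k\in B_X$. A limit point of $(z_k)$ has $w=0$, $|\alpha|=|\beta|$ and $|\alpha|^2-\re(c\bar\alpha\beta)\ge1$. With $\lambda=\beta/\alpha$ we get
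$$
\|x+\lambda y\|^2\le|\alpha|^{-2}\le1-\re(c\lambda),
$$
which is \eqref{Pdual}.

In general, (b) passes to every finite dimensional quotient of $X$, since the image of $B_X$ is dense in the quotient ball. So these quotients satisfy (c). Given $x,y$ and $\varepsilon>0$, choose finitely many functionals $\varphi_j$ of norm one with $\max_j|\varphi_j|\ge(1-\varepsilon)\|\cdot\|$ on $\Span\{x,y\}$. On this span, the norm of $X/\bigcap\ker\varphi_j$ lies between $(1-\varepsilon)\|\cdot\|$ and $\|\cdot\|$. Letting $\varepsilon\to0$ in \eqref{Pdual} gives (c) for $X$.
\end{proof}

\begin{remark}\label{real}
For real spaces the same proof, with $\lambda=\pm1$, gives $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2$. Applying this also to $x+y$ and $x-y$ yields the parallelogram law.
\end{remark}

We now introduce the main tool, the convex roof of a function (see \cite{Uh}). Identify Hermitian forms on $\C^n$ with Hermitian matrices and write $q(\rho)=\tr(q\rho)$, so that $q(xx^*)=q(x)$. Let $\K$ be the cone of positive semidefinite matrices and $\Omega$ its interior. For a $2$-homogeneous $f$ on $\C^n$ set
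$$
\hat f(\rho)=\min\Big\{\sum f(x_i):\ \rho=\sum x_ix_i^*\Big\},\qquad\rho\in\K .
$$
The epigraph $\Gamma$ of $\hat f$ is the convex cone generated by $(0,1)$ and the points $(xx^*,f(x))$, $|x|=1$. These generators form a compact subset of an open half-space, so $\Gamma$ is closed and pointed. Also $\hat f(xx^*)=f(x)$.

A \emph{cell} is the projection to $\K$ of a face of $\Gamma$ not containing $(0,1)$. It is a closed convex cone on which $\hat f$ is linear. For a cell $F$ put $C(F)=\{x:xx^*\in F\}$. The standard facts on faces and subgradients \cite[Sections 18 and 23]{Ro} give the following.
\begin{enumerate}
\item[(F1)] If $\rho=\sum x_ix_i^*\in F$ and $\sum f(x_i)\le\hat f(\rho)$, then all $x_i\in C(F)$. Thus $F$ is generated by its rank one elements, and it meets $\Omega$ if and only if $C(F)$ spans $\C^n$.
\item[(F2)] Faces of cells are cells. Each $\rho\in\K$ is relatively interior to exactly one cell $F_\rho$, which is a face of every cell containing $\rho$. It contains every segment having $\rho$ as an inner point on which $\hat f$ is affine.
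\item[(F3)] For Hermitian $p\le f$, the set $F(p)=\{\rho\in\K:p(\rho)=\hat f(\rho)\}$ is a cell. The subgradients of $\hat f$ at $\rho$ are the $p\le f$ with $\rho\in F(p)$. Every cell meeting $\Omega$ lies in some $F(p)$.
\item[(F4)] The elements of $F$ with range in a subspace $Y$ form a cell of $f|_Y$.
\item[(F5)] If $F$ meets $\Omega$ and none of its proper faces does, then $F=\K\cap\Span F$.
\end{enumerate}
For (F5), observe that $F\cap\Omega$ is open and closed in the convex set $\Omega\cap\Span F$.

Part (ii) of the next lemma is, for $f=0$, the rank one decomposition of \cite{SZ}. Its proof is the usual count of dimensions of faces \cite{Pa}.

\begin{lemma}\label{edges}
Let $f$ have {\rm(P)} on $\C^n$, and let $F$ be a cell.
\begin{enumerate}
\item[(i)] If $x,y\in C(F)$, then $x+\lambda y\in C(F)$ for at least two unimodular numbers $\lambda$. No cell has dimension $2$.
\item[(ii)] If $h$ is Hermitian, $\rho\in\K$ and $h(\rho)=0$, then $\rho=\sum z_iz_i^*$ with $h(z_i)=0$ and $\sum f(z_i)=\hat f(\rho)$.
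\item[(iii)] Suppose that $h$ vanishes on $F$, that $x,y\in C(F)$, and that $h(x,y)\ne0$. Then $C(F)$ contains every $z\in\Span\{x,y\}$ with $h(z)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\E(x+\lambda y)(x+\lambda y)^*=xx^*+yy^*$ and $\hat f(xx^*+yy^*)=f(x)+f(y)$. So (F1) applies to the phase in \eqref{P}. If $x,y$ are independent, then $(x+\lambda y)(x+\lambda y)^*\notin\Span\{xx^*,yy^*\}$, and $\dim F\ge3$.

(ii) Write $\rho$ as a sum of elements $\sigma$ on extreme rays of $F_\rho\cap\{h=0\}$. Since $\sigma$ is relatively interior to $F_\sigma\subset F_\rho$, extremality gives $\dim F_\sigma\le2$. By (i) and (F1), $\sigma$ has rank one. Finally, $\hat f$ is linear on $F_\rho$.

(iii) By (F4) we may assume $n=2$. By (i), cells meeting $\Omega$ have dimension at least $3$. Since $F\subset\{h=0\}$, (F5) gives $F=\K\cap\{h=0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, {\rm(c)$\Rightarrow$(a)$\Rightarrow$(b)}]
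Let $x,y\in B_X$, $t\in[0,1]$ and $w=tQ(x)+(1-t)Q(y)$. If $w=0$, then $w=Q(0)$. Otherwise a linear change in $\R^2$ gives $w=(1,0)$. Apply Lemma \ref{edges}(ii) on $\Span\{x,y\}$ to $h=q_2$ and $\rho=txx^*+(1-t)yy^*$. We obtain nonzero vectors $z_i$ with $q_2(z_i)=0$ and $\sum\|z_i\|^2\le1=\sum q_1(z_i)$. One of them has $\|z_i\|^2\le q_1(z_i)$, and then $q_1(z_i)^{-1/2}z_i\in B_X$ is mapped to $w$. The implication (a)$\Rightarrow$(b) is clear.
\end{proof}

\section{The structure of the norm}\label{structure}

Until the end of Lemma \ref{tree}, $f$ is a $2$-homogeneous function on $\C^n$ which has (P) and is differentiable in the real sense. Comparing derivatives at a point of contact shows that, for Hermitian $p,p'$,
\begin{equation}\label{contact}
p,p'\le f,\quad p(x)=p'(x)=f(x)\quad\Longrightarrow\quad(p-p')x=0 .
\end{equation}
By (F1) and (F3), $\hat f$ therefore has a unique subgradient $p_\rho$ at each $\rho\in\Omega$. Hence $\hat f$ is differentiable on $\Omega$ and $\rho\mapsto p_\rho$ is continuous \cite[Section 25]{Ro}.

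A \emph{wall} is a cell of the form $\K\cap\{h=0\}$ with $h$ indefinite. Our first goal is the following.

\begin{theorem}\label{walls}
Every cell that meets $\Omega$ has nonempty interior or is a wall.
\end{theorem}

The essential case is $n=3$. There we call a cell \emph{real} if, in some basis of $\C^3$, it is the cone $\K_\R$ of real positive semidefinite matrices. Equivalently, $C(F)=\C\cdot V=\{\alpha v:\alpha\in\C,\ v\in V\}$, where $V$ is the real span of a basis. Real cells have codimension $3$. The non-differentiable function of Example \ref{exotic} has the real cell $F(-I)$.

For $v\in\R^3$, let $[v]$ be the skew matrix with $[v]u=v\times u$. The forms vanishing on $\K_\R$ are the singular matrices $i[v]$.

\begin{lemma}\label{three}
If $n=3$, a cell $F$ that meets $\Omega$ and has empty interior is a wall or a real cell.
\end{lemma}

\begin{proof}
Suppose first that a singular $h\ne0$ vanishes on $F$. It is indefinite, so in suitable coordinates $h(z)=\im(z_1\bar z_2)$, with zero set $\C\cdot(\R^2\times\C)$. Let $V_0=C(F)\cap(\R^2\times\C)$, and let $\pi$ be the projection onto $\R^2$. Then $C(F)=\C\cdot V_0$. By Lemma \ref{edges}(iii), if $u,v\in V_0$ and $\pi u,\pi v$ are independent, the real span of $u,v$ lies in $V_0$. Such a pair exists by (F1), so $\pi V_0=\R^2$.

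Let $V\subset V_0$ be the closure of $V_0\setminus\ker\pi$. Given $u,v\in V_0\setminus\ker\pi$, choose $w\in V_0$ with $\pi w\notin\R\pi u\cup\R\pi v$. For small $\varepsilon\ne0$ we get first $v+\varepsilon w\in V_0$, and then $u+v+\varepsilon w\in V_0\setminus\ker\pi$. It follows that $V$ is a real subspace with $\pi V=\R^2$ and $V_0\subset V\cup\C e_3$.

If $\dim V=2$, then $e_3\in C(F)$, because $C(F)$ spans. For $0\ne u\in V$, Lemma \ref{edges}(i) gives $u+\lambda e_3\in V$, although $\pi$ is injective on $V$. So this case does not occur. If $\dim V=3$, then $V$ contains a nonzero multiple of $e_3$, so $C(F)=\C\cdot V$ and $F$ is real. If $\dim V=4$, then $F$ is a wall by Lemma \ref{edges}(ii).

Since the determinant is odd, every real plane of Hermitian $3\times3$ matrices contains a nonzero singular one. Thus only the case $\Span F=\{h=0\}$, with $h$ nonsingular, remains. A proper face of $F$ meeting $\Omega$ would be real by the above, and this would make $h$ singular. So $F$ is a wall by (F5).
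\end{proof}

\begin{proposition}\label{noreal}
If $n=3$, there are no real cells.
\end{proposition}

\begin{proof}
Suppose that there is one. We will show that, after normalization, $f(z)=-|z^Tz|$. We may change basis, add a Hermitian form to $f$, and multiply $f$ by a positive number. Let $\RR$ be the set of Hermitian $p\le f$ such that $F(p)$ contains a real cell.

\smallskip
\emph{Step 1. If $\rho_0\in\Omega$ lies in a real cell, then $p_\rho\in\RR$ for all $\rho$ near $\rho_0$. Moreover, some $F(p)$ is itself real.}

Suppose that walls $\K\cap\{h_k=0\}$, with $|h_k|=1$, contain points $\sigma_k\to\rho_0$. On the $k$-th wall $\hat f=p_{\sigma_k}$. For a limit point $h$ of $(h_k)$ we get $h(\rho_0)=0$ and $\hat f=p_{\rho_0}$ on $\Omega\cap\{h=0\}$. By (F2), $F_{\rho_0}$ then has codimension at most one, which is false. So some ball $U\subset\Omega$ about $\rho_0$ meets no wall.

Let $\rho\in U$. Since $\rho_0$ is not interior to any cell, the segment from $\rho$ to $\rho_0$ contains a boundary point $\sigma$ of $F(p_\rho)$. By Lemma \ref{three}, the cell $F_\sigma\subset F(p_\rho)$ is real. Thus $p_\rho\in\RR$.

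The continuous map $\rho\mapsto p_\rho$ is not constant on $U$, so it takes uncountably many values. The cells $F(p)$ have disjoint interiors. Hence some $F(p_\rho)$, $\rho\in U$, has empty interior, and it is real.

\smallskip
Normalize so that $f\ge0$ and $F(0)=\K_\R$.

\smallskip
\emph{Step 2. For every small $v\in\R^3\setminus\{0\}$ there is an indefinite $p\in\RR$ whose entrywise imaginary part is $[v]$.}

On a small closed ball about $0$, the function $\gamma(w)=\hat f(I+i[w])$ is nonnegative and vanishes only at $0$. For small $v$, the function $\gamma(w)-2v\cdot w$ therefore has a minimum at an interior point $w$. Let $p=p_{I+i[w]}$, which belongs to $\RR$ by Step 1. Since $\tr(i[v]\,i[w])=2v\cdot w$, differentiation gives $\im p=[v]$. In particular $p\ne0=p_I$ and $w\ne0$. Hence $p(I)<0<p(I+i[w])$.

\smallskip
\emph{Step 3. After a further normalization, $\RR\subset-\PP$, where}
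$$
\PP=\{\exp(i[v]):v\in\R^3\}=\{r\in\Omega:\ r^Tr=I\}.
$$

For $L\in GL_3(\C)$, the function $\det\im(e^{i\theta}L)$ changes sign under $\theta\mapsto\theta+\pi$, so it has a zero. Thus $\C\cdot\R^3$ and $\C\cdot L\R^3$ share a nonzero vector. By \eqref{contact}, $\det(p-p')=0$ for all $p,p'\in\RR$. Taking $p'=0$, we see also that each $p=a+i[v]\in\RR$, with $a$ real symmetric, has a real unit null vector $u$. Consequently
$$
au=0,\qquad v\in\R u,\qquad \adj p=\kappa\,uu^T,
$$
where $\adj$ is the adjugate and $\kappa$ is the product of the other two eigenvalues. Moreover $a\le0$, since $f=0$ on $\R^3$.

For $p,p'\in\RR$ with real parts $a,a'$, expanding $\det(p-p')=0$ gives
\begin{equation}\label{isotropy}
\tr(a\adj p')=\tr(a'\adj p).
\end{equation}
(This is the classical linearization of the incidence of two planes by Pl\"ucker coordinates.) By Step 2, for every $v\ne0$ some negative multiple of $vv^T$ is the adjugate of an element of $\RR$. These matrices span the real symmetric matrices. Fixing six $p'$ whose adjugates form a basis, we obtain from \eqref{isotropy} a linear map $G$ on the real symmetric matrices such that
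$$
a=G(\adj p)\qquad\text{for all }p\in\RR.
$$
The elements found in Step 2 show that $G(vv^T)\ge0$ and $G(vv^T)v=0$ for all $v$.

We claim that $G(vv^T)=[v]^Tg[v]$ for a real symmetric $g$. Consider the map $M\mapsto M(v)v$, from the $36$-dimensional space of symmetric matrices of quadratic forms in $v$ to the $30$-dimensional space of vectors of cubic forms. For each quadratic monomial $m$, its range contains $mv_ie_i$ and $mv_je_i+mv_ie_j$. A cubic monomial without $v_i$ can be written $mv_j$ with $v_j$ dividing $m$, and then $mv_ie_j$ is of the first kind. So the map is onto, and its kernel has dimension $6$. The matrices $[v]^Tg[v]$ fill this kernel, which proves the claim. Clearly $g\ge0$.

Now let $p\in\RR$. If $\kappa\ge0$, then $a=\kappa G(uu^T)\ge0$, so $a=0$. Then $\adj p=-vv^T$, which forces $p=0$. If $\kappa<0$, write $\adj p=-\xi\xi^T$ and $v=\tau\xi$ with $\tau\ge0$. Then $p=-[\xi]^Tg[\xi]+i\tau[\xi]$. Computing the determinant on $\xi^\perp$ gives $\adj p=(\xi^T(\adj g)\xi-\tau^2)\xi\xi^T$. Therefore every $p\in\RR$ has the form
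\begin{equation}\label{model}
p=-[\xi]^Tg[\xi]+i\sqrt{1+\xi^T(\adj g)\xi}\;[\xi],
\end{equation}
and every direction of $\xi$ occurs.

If $g$ were singular, we could choose such a $p$ and a real $u'$ with $0\ne\xi\times u'\in\ker g$. Then $p(u')=0=f(u')$, while $pu'\ne0$, contradicting \eqref{contact}. So $g>0$. We have $L^T[\xi]L=[(\det L)L^{-1}\xi]$ for real invertible $L$, so the change of basis $L=g^{1/2}$ reduces \eqref{model} to the case $g=I$. Write $\xi=(\sinh t)\nu$ with $|\nu|=1$, and put $H=i[\nu]$. Since $H^3=H$,
$$
p=-\sinh^2t\;H^2+\sinh t\cosh t\;H=\tfrac12\big(I-e^{-2tH}\big).
$$
Replacing $f$ by $2f-|\cdot|^2$ gives $\RR\subset-\PP$ and $F(-I)=\K_\R$.

\smallskip
\emph{Step 4. Continuation.}

The complex orthogonal group preserves $z^Tz$ and acts on $\PP$ by $r\mapsto L^*rL$. The action is transitive, since $r^{1/2}$ is complex orthogonal. So any point of $\PP$ can be moved to $I$ by a change of basis preserving the inclusion $\RR\subset-\PP$. Also $r(z)\ge|z^Tz|$ for $r\in\PP$, with equality exactly on $R_r=\C\cdot r^{-1/2}\R^3$.

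Let $A$ be the interior of $-\RR$ in $\PP$. Since $\im\exp(it[\nu])=(\sinh t)[\nu]$, the map $\im$ is a homeomorphism of $\PP$ onto the real skew matrices. Hence Step 2, applied to $f+|\cdot|^2$, shows that
\begin{equation}\label{open}
-I\le f\ \text{ and }\ F(-I)=\K_\R\quad\Longrightarrow\quad I\in A.
\end{equation}
In particular $A\ne\emptyset$.

Conversely, suppose that $I\in A$ and $\rho\in F(-I)$. Then $r(\rho)\ge-\hat f(\rho)=\tr\rho$ for $r\in\PP$ near $I$. So $\tr(i[v]\rho)=0$ for all $v$, and $\rho\in\K_\R$. Since $F(-I)$ contains a real cell, it equals $\K_\R$. By transitivity and continuity,
\begin{equation}\label{closed}
-r\le f,\ \text{ with equality on }R_r,\qquad\text{for all }r\in\overline A.
\end{equation}

Suppose that $A\ne\PP$. In the chart $\PP\cong\R^3$, choose an open ball in $A$ with a boundary point outside $A$, and move this point to $I$. By \eqref{closed}, $F(-I)\supset\K_\R$. For $\rho\in F(-I)$ we have $r(\rho)\ge\tr\rho$ for all $r$ in the ball. Hence $\tr(i[v]\rho)\ge0$ for $v$ in a fixed half-space, with equality on its boundary plane. So $F(-I)$ has codimension at least two, and it equals $\K_\R$ by Lemma \ref{three}. Now \eqref{open} gives $I\in A$, a contradiction.

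Thus $A=\PP$, and $f(z)=-|z^Tz|$ on every $R_r$. A vector with $z^Tz=1$ has the form $\cosh t\;e+i\sinh t\;e'=\exp(it[e\times e'])e$, with $e,e'$ real and orthonormal. So the sets $R_r$ cover $\{z^Tz\ne0\}$, and $f(z)=-|z^Tz|$ everywhere. This function is not differentiable at $(1,i,0)$, which is the desired contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{walls}]
By (F5), it suffices to show that every cell $F$ meeting $\Omega$ has codimension at most one. For $n\le3$ this follows from Lemmas \ref{edges}(i) and \ref{three} and Proposition \ref{noreal}.

In general, let $h\ne0$ and $k$ be Hermitian forms vanishing on $F$. By (F4) and the case $n\le3$, their restrictions to the span of any three vectors of $C(F)$ are linearly dependent. Choose $x,y\in C(F)$ with $h(x,y)\ne0$. After subtracting a real multiple of $h$ from $k$, we have $k(x,y)=0$. Then $k$ vanishes on $\Span\{x,y,z\}$ for each $z\in C(F)$, so $kx=ky=0$.

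Given $z,w\in C(F)$, Lemma \ref{edges}(i) provides $z'=z+\lambda x\in C(F)$ with $h(z',y)\ne0$. Since $k(z',y)=0$, the form $k$ vanishes on $\Span\{z',y,w\}$. Hence $k(z,w)=k(z',w)=0$. As $C(F)$ spans, $k=0$.
\end{proof}

We next show that the gradients $\mathcal T=\{p_\rho:\rho\in\Omega\}$ form a tree. The picture is that of the tree dual to a geodesic lamination, as in \cite{Me}.

\begin{lemma}\label{tree}
Every nonempty finite set $\Sigma\subset\mathcal T$ lies in a finite topological tree $T\subset\mathcal T$ such that $\{p\in T:p(\eta)\ge c\}$ is connected or empty, for all $\eta\in\K$ and $c\in\R$. Moreover, there is a laminar function $g$ with $\max_{p\in\Sigma}p\le g\le f$.
\end{lemma}

\begin{proof}
For $\rho,\sigma\in\Omega$ let $J(\rho,\sigma)=\{p_\tau:\tau\in[\rho,\sigma]\}$. Let $p\in J(\rho,\sigma)$ be different from $p_\rho$ and $p_\sigma$, and let $\tau$ be the first point of the segment in $F(p)$. By Theorem \ref{walls}, $F_\tau\subset F(p)$ is a wall $\K\cap\{h=0\}$. It contains neither $\rho$ nor $\sigma$, so it separates them strictly. Every path from $\rho$ to $\sigma$ in $\Omega$ meets it, whence
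\begin{equation}\label{triangle}
J(\rho,\sigma)\subset J(\rho,\omega)\cup J(\omega,\sigma)\qquad(\omega\in\Omega).
\end{equation}
Given $\eta\in\K$, assume by symmetry that $h(\rho)<0\le h(\eta)$. Then $\eta+s\rho$ lies in the wall for some $s\ge0$. The form $p-p_\rho$ is nonnegative there and nonpositive at $\rho$, so it is nonnegative at $\eta$. Thus
\begin{equation}\label{unimodal}
p(\eta)\ge\min\{p_\rho(\eta),p_\sigma(\eta)\}\qquad(p\in J(\rho,\sigma),\ \eta\in\K).
\end{equation}

The fibres of $\rho\mapsto p_\rho$ are convex. By \eqref{triangle}, $J(\rho,\sigma)$ therefore depends only on $p=p_\rho$ and $q=p_\sigma$, and we write it $J(p,q)$. It is a monotone image of a segment. So it is an arc from $p$ to $q$, or a point if $p=q$, and its subarc between $p'$ and $q'$ is $J(p',q')$.

Fix $p_0\in\Sigma$ and put $T=\bigcup_{p\in\Sigma}J(p_0,p)$. Any two of these arcs meet in a common initial subarc, so $T$ is a finite tree. By \eqref{triangle}, the arc of $T$ joining $p$ and $q$ is $J(p,q)$. The first assertion now follows from \eqref{unimodal}.

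Take as vertices the points of $\Sigma$ and the branch points, and orient the edges away from $p_0$. For an edge $e$ from $p_\rho$ to $p_\sigma$, let $h_e=p_\sigma-p_\rho$. This form is indefinite, because $h_e(\rho)<0<h_e(\sigma)$. By \eqref{unimodal}, along an arc the function $p\mapsto p(x)$ cannot strictly decrease and later strictly increase. If $e$ precedes $e'$, it follows that the open set $\{h_{e'}>0\}$ lies in $\{h_e\ge0\}$, and so in its interior $\{h_e>0\}$. If neither edge precedes the other, the two sets are disjoint.

Thus $g=p_0+\sum_eh_e^+$ is laminar, and it dominates every vertex. For each $x$, the edges with $h_e(x)>0$ form a path from $p_0$ to some vertex $p$. Hence $g(x)=p(x)\le f(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, {\rm(c)$\Rightarrow$(d)}]
Identify the subspace with $\C^n$ and consider the Moreau envelopes
$$
f_k(x)=\min_u\big(\|u\|^2+k|x-u|^2\big).
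$$
They are differentiable squares of norms, and they increase to $\|\cdot\|^2$ uniformly on bounded sets. They also have (P). Indeed, let $u,v$ be minimizers for $x,y$, and let $\lambda$ be a phase given by (c) for $u,v$. Then
$$
\E f_k(x+\lambda y)\le\E\|u+\lambda v\|^2+k\,\E|x-u+\lambda(y-v)|^2\le f_k(x)+f_k(y).
$$
So it suffices to approximate $f=f_k$. For $\rho=xx^*+\varepsilon I$ we have $p_\rho(x)\ge\hat f(\rho)-\varepsilon\hat f(I)$. Since $\hat f$ is lower semicontinuous, this gives $f=\sup_{p\in\mathcal T}p$. By compactness, $f$ is approximated uniformly on the sphere by maxima over finite subsets of $\mathcal T$. Now apply Lemma \ref{tree}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sqrt2}]
Let $f=f_k$ be as above, let $f(x_1)=\dots=f(x_m)=1$, and put $\eta_i=x_ix_i^*+\varepsilon I$. By the Hahn--Banach theorem there are linear functionals $\varphi_i$ with $|\varphi_i|^2\le f$ and $\varphi_i(x_i)=1$. Hence
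$$
\hat f((1-t)\eta_i+t\eta_j)\ge\max(1-t,t)\ge\tfrac12\qquad(0\le t\le1).
$$
Let $\tau$ minimize $\hat f$ on $[\eta_i,\eta_j]$, and put $p_{ij}=p_\tau$. The first order condition shows that $p_{ij}(\eta_i)$ and $p_{ij}(\eta_j)$ are both at least $p_{ij}(\tau)=\hat f(\tau)\ge\frac12$.

Take a tree $T$ as in Lemma \ref{tree} containing all the $p_{ij}$. The subtrees $\{p\in T:p(\eta_i)\ge\frac12\}$ meet pairwise. By the Helly property of trees they have a common point $p$. Then $p\le f$ and $p(x_i)\ge\frac12-\varepsilon\hat f(I)$ for all $i$.

Let $Z\subset X$ be finite and $0<\delta<\frac12$. Taking $k$ large and then $\varepsilon$ small, we obtain a Hermitian form $p$ on $\Span Z$ with
$$
(\tfrac12-\delta)\|x\|^2\le p(x)\le\|x\|^2\qquad(x\in Z).
$$
Take the pointwise limit along an ultrafilter containing the tails of the directed set of pairs $(Z,\delta)$. By polarization it is a Hermitian form on $X$, and it lies between $\frac12\|\cdot\|^2$ and $\|\cdot\|^2$.

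For optimality, take $\C\oplus_\infty\C$ from Example \ref{examples}. If $p\le\|\cdot\|^2\le Mp$, then
$$
2\le M\big(p(e_1)+p(e_2)\big)=\tfrac M2\big(p(e_1+e_2)+p(e_1-e_2)\big)\le M.\qedhere
$$
\end{proof}

With the sphere in place of the ball, the new examples disappear.

\begin{corollary}\label{sphere}
The set $Q(S_X)$ is convex for every pair of bounded Hermitian forms if and only if the norm of $X$ comes from an inner product.
\end{corollary}

\begin{proof}
Sufficiency is the Toeplitz--Hausdorff theorem. For necessity, note that $Q(B_X)=[0,1]\cdot Q(S_X)$ is convex. So $f=\|\cdot\|^2$ has (P), and $X$ has an equivalent inner product norm $|\cdot|$.

Repeat the first part of the proof of (b)$\Rightarrow$(c), with $w$ orthogonal to $x,y$ and with the bounded form $q_1=|\alpha|^2+\re(c\bar\alpha\beta)+k|w|^2$. Now $z_k\in S_X$ and $w_k\to0$. A limit point is a unit vector $\alpha(x+\lambda y)$ with $|\lambda|=1$ and $|\alpha|^2(1+\re(c\lambda))\le1$. So $\|x+\lambda y\|^2\ge1+\re(c\lambda)$, and $-f$ has (P) too.

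Restrict to a two-dimensional subspace, and take a cell of $f$ of least dimension among those meeting $\Omega$. By Lemma \ref{edges}(i), (F5) and (F3), there are an indefinite $h$ and a Hermitian $p\le f$ with $p=f$ on $\{h=0\}$. The function $g=p-f\le0$ has (P). Choose $\rho\in\Omega$ with $h(\rho)=0$. Lemma \ref{edges}(ii) gives $\hat g(\rho)=0$. For any $z$ and small $\varepsilon>0$ we have $\rho-\varepsilon zz^*\in\K$, so $0=\hat g(\rho)\le\varepsilon g(z)$. Thus $f=p$, and the parallelogram law holds.
\end{proof}

\section{The non-homogeneous case}

A \emph{quadratic function} on $X$ is a function $\phi(x)=q(x)+\re\ell(x)+b$, with $q$ Hermitian, $\ell$ linear and $b\in\R$. In the following analogue of Polyak's non-homogeneous theorem, the positive definite part involves the norm.

\begin{proposition}\label{nonhom}
Let $X$ satisfy the conditions of Theorem \ref{main}. Let $\phi_j=q_j+\re\ell_j+b_j$, $j=1,2$, be quadratic functions such that $\|x\|^2+q_2(x)>0$ for $x\ne0$. Then the set
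$$
D=\{(\phi_1(x),\ \|x\|^2+\phi_2(x)+r):\ x\in X,\ r\ge0\}
$$
is convex.
\end{proposition}

\begin{proof}
Consider a convex combination, with weights $\theta$ and $1-\theta$, of two points of $D$ coming from $x$ and $y$. By changing $b_1,b_2$ we may assume that it is $(0,0)$. On $\Span\{x,y\}\times\C$ define
$$
\tilde\phi_j(z,t)=q_j(z)+\re(\bar t\,\ell_j(z))+b_j|t|^2,\qquad f(z,t)=\|z\|^2+\tilde\phi_2(z,t).
$$
The forms $\tilde\phi_j$ are Hermitian and $f$ has (P). The matrix $\rho=\theta(x,1)(x,1)^*+(1-\theta)(y,1)(y,1)^*$ satisfies $\tilde\phi_1(\rho)=0$ and $\hat f(\rho)\le0$. By Lemma \ref{edges}(ii), some $(z,t)\ne0$ has $\tilde\phi_1(z,t)=0$ and $f(z,t)\le0$. The positivity assumption excludes $t=0$. The vector $z/t$ then shows that $(0,0)\in D$.
\end{proof}

\section{Applications}

For the Euclidean ball, the S-lemma expresses the absence of a duality gap in the trust region problem. We can now name all the complex norms for which it holds.

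\begin{theorem}\label{Slemma}
The conditions of Theorem \ref{main} are also equivalent to the following one.
\begin{enumerate}
\item[(e)] For every continuous quadratic function $\phi$ that is nonnegative on $B_X$, there is $\tau\ge0$ such that $\phi(x)+\tau(\|x\|^2-1)\ge0$ for all $x\in X$.
\end{enumerate}
In particular, {\rm(e)} implies that $X$ is $\sqrt2$-isomorphic to an inner product space.
\end{theorem}

\begin{proof}
Assume (c). By Proposition \ref{nonhom}, the set $\{(\phi(x),\|x\|^2-1+r):x\in X,\ r\ge0\}$ is convex, and it misses the open negative quadrant. Separation gives $\alpha\phi+\tau(\|\cdot\|^2-1)\ge0$ with $\alpha,\tau\ge0$ not both zero. Evaluation at $0$ shows that $\alpha>0$.

Condition (e) passes to quotients, by taking infima over the fibres. By the last part of the proof of (b)$\Rightarrow$(c), it is therefore enough to prove (e)$\Rightarrow$(c) in finite dimensions. Suppose that (P) fails for $f=\|\cdot\|^2$ at $x,y$. We work first in the plane $Y=\Span\{x,y\}$, with $h(\alpha x+\beta y)=|\alpha|^2-|\beta|^2$.

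A decomposition $xx^*+yy^*=\sum z_iz_i^*$ with $h(z_i)=0$ amounts to a balanced phase. Hence the point $(xx^*+yy^*,f(x)+f(y))$ of $\Gamma\cap\{h=0\}$ is not a sum of elements $(\rho,t)$ of this cone with $\rho$ of rank at most one. So the cone has an extreme ray with $\rho$ of rank two. By Straszewicz's theorem \cite[Theorem 18.6]{Ro}, it has such a ray which is exposed.

The exposing functional is positive at $(0,1)$. It extends to a functional nonnegative on $\Gamma$, since $\{h=0\}$ meets the interior of $\Gamma$. We thus obtain a Hermitian $p\le f$ on $Y$ such that $F(p)\cap\{h=0\}$ is a single ray of rank two. By (F1), $h$ takes both signs on $F(p)$, so $\dim F(p)=2$. In other words, $\{p=f\}$ consists of exactly two complex lines.

Choose $u$ on one line and $v$ on the other, with $\|u\|^2=\frac12$ and $\|v\|^2=\frac32$. Let $\ell$ be linear on $Y$ with $\ell(u)=\ell(v)=1$. The quadratic function
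$$
\psi=1-p+|\ell-1|^2=(1-f)+(f-p)+|\ell-1|^2
$$
is positive on $B_Y$, because the last two terms vanish together only at $u$ and $v$. Say $\psi\ge2\delta>0$ there. Write $z=z'+w$, with $z'\in Y$ and $w$ in a complement of $Y$. By compactness, $\phi(z)=\psi(z')+k|w|^2-\delta$ is nonnegative on $B_X$ for large $k$. But for every $\tau$, the values of $\phi+\tau(f-1)$ at $u$ and $v$ add up to $-2\delta$. So (e) fails.
\end{proof}

\subsection{S-procedure}
The homogeneous version allows the norm to appear in the conclusion.

\begin{proposition}
Let $X$ satisfy the conditions of Theorem \ref{main}, and let $q_0,q_1$ be Hermitian forms with $q_1(x_0)>0$ for some $x_0$. Then $q_0(x)\le\|x\|^2$ holds whenever $q_1(x)\ge0$ if and only if $q_0+\tau q_1\le\|\cdot\|^2$ for some $\tau\ge0$.
\end{proposition}

\begin{proof}
Sufficiency is clear. For necessity, the convex set $(q_0,q_1)(B_X)$ misses $(1,\infty)\times(0,\infty)$. Hence $\alpha q_0+\tau q_1\le\alpha$ on $B_X$ for some $\alpha,\tau\ge0$, not both zero. The vector $x_0$ rules out $\alpha=0$, and homogeneity completes the proof.
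\end{proof}

\section{Conclusions}

In the complex case, the convexity behind the theorems of Toeplitz--Hausdorff and Polyak does not require an inner product. It holds for the unit ball exactly when the squared norm is, on finite dimensional subspaces, a limit of laminar functions (Theorem \ref{main}). The same norms are singled out by the S-lemma (Theorem \ref{Slemma}). Up to the optimal factor $\sqrt2$, all of them are inner product norms (Theorem \ref{sqrt2}).

Two questions remain. One is to classify all $2$-homogeneous functions with property (P), a class which includes Example \ref{exotic}. The other is to find the analogue of Theorem \ref{main} over the quaternions.

\end{document}
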